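# Minimum Cost Feedback Selection in Structured Systems: Short Proofs of Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cheapest choice of feedback links that removes the structurally fixed modes of a linear system with dedicated inputs and outputs. Joshi, Moothedath and Chaporkar proved that this problem is NP-hard and inherits the logarithmic inapproximability of set cover. For systems whose state digraph is spanned by disjoint cycles, they also gave an algorithm with ratio $\tilde k_2(1+\log \ell)$. Here $\ell$ is the number of strongly connected components of the state digraph, and $\tilde k_2\ge1$ measures how many cycles of an optimal solution share a link. We give short proofs of both results. Hardness holds already for decoupled states, where the problem contains directed Steiner tree. For the approximation, under the same assumption, we replace the greedy scheme and its potential function by minimum cost circulations. This shortens the proof and improves the ratio to $\tilde k_2$. Like the original, the algorithm lists the cycles of a reduced digraph, which may be exponentially many. A single circulation takes cubic time and gives ratio $\tilde k_1$, a related and possibly larger multiplicity.

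## I. Introduction

In a large networked system, the pattern of interactions is often known when the numerical parameters are not. Structural analysis asks what this pattern alone determines. For pole placement by constrained output feedback, the obstruction is a *structurally fixed mode*, and its absence can be read from a digraph [2]. When each feedback link has a price, one wants the cheapest set of links that leaves no such mode.

Ünyelioğlu and Sezer [3] split this problem into two network subproblems and combined their solutions into a suboptimal design. Moothedath, Chaporkar and Belur proved NP-hardness for general inputs and outputs [4]. They also solved the case in which the state digraph is spanned by disjoint cycles, each state has its own input and output, and all links are available at equal cost [5].

Joshi, Moothedath and Chaporkar [1] treated dedicated inputs and outputs with arbitrary costs. Their main results are a hardness theorem [1, Theorems 1 and 2] and an approximation theorem [1, Theorem 4]. The latter is proved by analyzing a greedy selection of cycles and then using that selection to define a potential for a second algorithm.

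Our main observation is that the greedy selection is unnecessary. If a link is charged once for every cycle that uses it, then covering the nodes by cycles is a minimum cost circulation problem and can be solved exactly. The only loss comes from the repeated charges, and these are what $\tilde k_1$ and $\tilde k_2$ bound. Table I compares the guarantees.

**Table I.** Guarantees under Assumption 1, for $n$ states, $\ell$ components and $t$ cycles in the reduced digraph.

| Method | Ratio | Time |
|---|---|---|
| Greedy [1, Lemma 2] | $\tilde k_1(1+\log\ell)$ | lists all $t$ cycles |
| Greedy with potential [1, Theorems 4, 5] | $\tilde k_2(1+\log\ell)$ | $O(n^2t^2)$ |
| One circulation (this paper) | $\tilde k_1$ | $O(n^3)$ |
| One circulation per cycle (this paper) | $\tilde k_2$ | $O(n^3t)$ |

The contributions are as follows.

- We prove NP-hardness, and NP-hardness of approximation within $(1-\alpha)\ln n$ for each fixed $\alpha\in(0,1)$, using a plant with no coupling between states (Theorem 1). The reduction also transfers the stronger conditional lower bounds for directed Steiner tree (Corollary 1).
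- For state digraphs spanned by disjoint cycles, we prove the approximation theorem without its logarithmic factor (Theorem 2). This is the main simplification.
- Under the same assumption, we recover the original bound for the algorithm of [1] itself, with ties broken in a fixed order (Theorem 3).

**Remark 1.** The tools are classical. Covering nodes by cycles of least total weight through flows goes back to Gallai [6]; see also [7]. Minimum cost flow was used as a relaxation for input selection in [8]. The reduced digraph, the multiplicities and the idea of trying each cycle first come from [1]. Theorem 3 uses the charging argument of Chvátal [9] and the rollout principle of [10]. We have not seen the circulation bound for this problem elsewhere.

Section II states the problem, and Section III collects the results that we quote. Section IV proves hardness. Section V passes to the reduced digraph, Section VI proves the approximation bounds, and Section VII concludes.

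## II. Problem Formulation

Let $\bar A,\bar B,\bar C$ be the $\{0,\star\}$ patterns of a system $\dot x=Ax+Bu$, $y=Cx$ with $n$ states, $m$ inputs and $p$ outputs. Inputs and outputs are *dedicated*: each column of $\bar B$ and each row of $\bar C$ contains exactly one $\star$. For running times we assume $m,p=O(n)$, as in [1], and count arithmetic operations.

A feedback pattern $\bar K\in\{0,\star\}^{m\times p}$ selects the *link* $(y_j,u_i)$ when $\bar K_{ij}=\star$. This link costs $P_{ij}\in\mathbb Q_{\ge0}\cup\{\infty\}$, and the cost of $\bar K$ is the sum over its links.

**Definition 1.** The closed-loop system has *no structurally fixed modes* if, for some realization $(A,B,C)$ of the patterns, no number is an eigenvalue of $A+BKC$ for all $K$ with pattern $\bar K$. If $\bar K$ also has finite cost, we call it *feasible*.

**Problem 1.** Given $(\bar A,\bar B,\bar C)$ with dedicated inputs and outputs, and given $P$, find a feasible $\bar K$ of minimum cost.

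## III. Notations, Preliminaries and Existing Results

The state digraph $\mathcal D(\bar A)$ has an edge $(x_j,x_i)$ when $\bar A_{ij}=\star$. The closed-loop digraph adds $(u_j,x_i)$ when $\bar B_{ij}=\star$, adds $(x_j,y_i)$ when $\bar C_{ij}=\star$, and adds the selected links. We write SCC for strongly connected component. Cycles are directed and elementary, loops count as cycles, and a cycle is identified with its edge set. For edge costs $c$, we put $c(F)=\sum_{e\in F}c(e)$.

**Proposition 1** ([2, Theorem 4]). There are no structurally fixed modes if and only if, in the closed-loop digraph,

(a) every state belongs to an SCC that contains a link, and

(b) some family of node-disjoint cycles covers all states.

**Proposition 2** ([11, Sections 3.5 and 9.7]).

(i) Every nonnegative circulation is a nonnegative combination of cycles.

(ii) Take a network with $q$ nodes, $O(q^2)$ uncapacitated edges of nonnegative cost, and integer supplies and demands with total supply $s$. If a feasible flow exists, successive shortest paths find an integral one of minimum cost in $O(sq^2)$ operations.

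**Proposition 3** ([12, Corollary 1.5]). For each fixed $\alpha\in(0,1)$, it is NP-hard to approximate set cover within $(1-\alpha)\ln s$, where $s$ is the size of the instance.

## IV. Complexity of Feedback Selection with Dedicated Inputs and Outputs

Call a system *decoupled* if $\bar A,\bar B,\bar C$ all equal the $n\times n$ pattern with $\star$ exactly on the diagonal. Any digraph on $\{1,\dots,n\}$ with nonnegative edge costs defines a cost matrix for this system: $P_{wv}$ is the cost of the edge $(v,w)$, or $\infty$ if there is no such edge. A feedback pattern of finite cost is then an edge set $F$.

The closed-loop digraph consists of the paths $u_v\to x_v\to y_v$, a loop at each $x_v$, and the links $(y_v,u_w)$ for $(v,w)\in F$. The loops give condition (b), so Proposition 1 says

$$F\text{ is feasible}\iff\text{every node lies on a cycle of }F. \tag{1}$$

The *directed Steiner tree* problem asks for a cheapest edge set containing a path from a root $\rho$ to each of a given set of terminals, all different from $\rho$.

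**Lemma 1.** A directed Steiner tree instance on $n$ nodes, with no edge leaving a terminal, reduces in polynomial time to Problem 1 on $n$ decoupled states. A solution of either instance gives a solution of the other at the same cost.

*Proof.* Add an edge from each terminal to $\rho$ and a loop at each nonterminal, all of cost zero. We may include these edges in every feedback pattern. Each nonterminal then lies on a cycle. The only edge leaving a terminal enters $\rho$, so a terminal lies on a cycle exactly when there is a path to it from $\rho$. Such a path uses no added edge. Now apply (1). ∎

**Theorem 1.** Weighted set cover with $N$ elements and $r$ sets reduces to Problem 1 on $n=N+r+1$ decoupled states, preserving approximation ratios. Problem 1 is NP-hard, and for each fixed $\alpha\in(0,1)$ it is NP-hard to approximate within $(1-\alpha)\ln n$. Both hardness statements hold for decoupled systems with costs in $\{0,1,\infty\}$.

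*Proof.* Join a root to each set by an edge whose cost is the weight of that set. Join each set to its elements at cost zero, and let the elements be the terminals. Reaching all terminals means buying the root edges of a set cover, so Lemma 1 gives the reduction. For hardness, take unit weights. An instance of size $s$ has $n\le s+1$, and $(1-\alpha)\ln(s+1)\le(1-\alpha/2)\ln s$ for large $s$. Proposition 3 applies. ∎

**Remark 2.** Theorem 1 gives the hardness results of [1, Theorems 1 and 2], with the same number of states. The construction in [1] is essentially this digraph reversed, with the edges at the elements placed in $\bar A$. The gain is that the single equivalence (1) replaces the separate feasibility and optimality arguments, and that it applies to any Steiner instance.

**Corollary 1.** The following hold for Problem 1, even on decoupled systems.

(i) For fixed $\delta>0$, no polynomial-time algorithm has ratio $\log^{2-\delta}n$, unless NP has zero-error randomized quasipolynomial-time algorithms. In particular, this excludes every constant multiple of $\log n$.

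(ii) No deterministic polynomial-time algorithm has a polylogarithmic ratio, unless $\mathrm{FPT}=\mathrm{W}[1]$.

*Proof.* For directed Steiner tree on $n$ nodes, (i) is due to Halperin and Krauthgamer [13], and (ii) is in the recent preprint of Hajiaghayi and Yun [14, Theorem 1.3]. Give each terminal a new out-neighbor at cost zero, and make that neighbor the terminal instead. This at most doubles $n$, and Lemma 1 applies. ∎

Nothing below depends on Corollary 1.

## V. Reformulating Feedback Selection as Covering by Cycles

From now on we assume that a feasible pattern exists. We also make the assumption under which the approximation theorem of [1] is stated.

**Assumption 1.** The states are covered by node-disjoint cycles of $\mathcal D(\bar A)$. Equivalently, the bipartite graph of $\bar A$ has a perfect matching.

The *reduced digraph* $G$ has the $\ell$ SCCs of $\mathcal D(\bar A)$ as its nodes. It has two kinds of edges.

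- A *state edge*, of cost zero, goes from one SCC to a different one whenever some edge of $\mathcal D(\bar A)$ does. The state edges form no cycle.
- A link $(y_j,u_i)$ of finite cost is an edge of cost $P_{ij}$ from the SCC sensed by $y_j$ to the SCC actuated by $u_i$. It may be a loop. Among links with the same tail and head, we keep one of least cost.

This is the digraph $\mathcal D_R$ of [1] with the input and output nodes suppressed, which does not change its cycles. Write $c$ for the edge costs and $t$ for the number of cycles.

**Problem 2.** Find a cheapest edge set $F$ of $G$ such that every node lies on a cycle of $F$.

**Lemma 2.** Under Assumption 1, Problems 1 and 2 have the same optimal cost, denoted $\mathrm{OPT}$. The links of any feasible $F$ for Problem 2 form a feasible pattern of cost $c(F)$.

*Proof.* Condition (b) holds by assumption. Condition (a) says that each state lies on a closed walk through a selected link. Contracting the SCCs turns this into a nonempty closed walk, so the SCC of that state lies on a cycle of state edges and selected links. Conversely, such a cycle must contain a link, and it lifts to a closed walk through any state of any SCC that it visits.

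Thus a set of links is feasible exactly when, together with the state edges, it puts every node on a cycle. Replacing each link by the retained link with the same ends preserves this property and does not raise the cost. ∎

**Definition 2.** An *optimal cover* is a set $\mathcal C$ of cycles of $G$ that visit all nodes and whose union costs $\mathrm{OPT}$. For an edge set $Z$, let $k(\mathcal C,Z)$ be the least integer $k\ge1$ such that every link outside $Z$ lies on at most $k$ cycles of $\mathcal C$. Minimizing over optimal covers, put

$$\tilde k_1=\min_{\mathcal C}k(\mathcal C,\emptyset),\qquad \tilde k_2=\min_{\mathcal C}\ \min_{Z\in\mathcal C}k(\mathcal C,Z).$$

These are the first and second multiplicities of [1]. The convention $\tilde k_2\ge1$ is used implicitly there, and it is needed when a single cycle is an optimal cover.

Let $\mathcal C$ be an optimal cover, let $Z$ be empty or one of its cycles, and let $k=k(\mathcal C,Z)$. State edges are free and each link outside $Z$ is counted at most $k$ times, so

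$$\sum_{\gamma\in\mathcal C}c(\gamma\setminus Z)\le k\,\bigl(\mathrm{OPT}-c(Z)\bigr). \tag{2}$$

## VI. Approximation Algorithm for Feedback Selection

### A. Minimum cost circulations

A *covering circulation* assigns a nonnegative integer $f(e)$ to each edge of $G$ so that, at every node, inflow and outflow are equal and at least one. Any family of cycles that visits all nodes gives one, by sending a unit around each cycle. Conversely, by Proposition 2(i), the support of a covering circulation is feasible for Problem 2.

**Lemma 3.** For any nonnegative edge costs, a cheapest covering circulation can be found in $O(\ell^3)$ operations.

*Proof.* Split each node $v$ into $v^+$ with supply one and $v^-$ with demand one. Replace each edge $(v,w)$ by $(v^+,w^-)$ at the same cost, and add edges $(v^-,v^+)$ of cost zero. If $z_v\ge0$ is the flow on $(v^-,v^+)$, the balance equations say that the inflow and outflow of $v$ in $G$ both equal $1+z_v$. Integral flows therefore correspond to covering circulations of the same cost. Apply Proposition 2(ii) with $q=2\ell$ and $s=\ell$. ∎

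> **Algorithm 1.** Feedback selection by circulations.
>
> **Input:** the reduced digraph $G$ with costs $c$.
>
> **Subroutine** $\mathrm{Circ}(Z)$: set the costs of the edges in $Z$ to zero, find a cheapest covering circulation, and return its support.
>
> **Output (i):** $F_1=\mathrm{Circ}(\emptyset)$.
>
> **Output (ii):** $F_2$, the cheapest under $c$ of the sets $\mathrm{Circ}(\gamma)$, as $\gamma$ ranges over the cycles of $G$.

**Theorem 2.** Consider a feasible instance of Problem 1 that satisfies Assumption 1. The links of $F_1$ and the links of $F_2$ are feasible patterns. Moreover,

(i) $c(F_1)\le\tilde k_1\,\mathrm{OPT}$, and $F_1$ is found in $O(n^3)$ operations;

(ii) $c(F_2)\le\tilde k_2\,\mathrm{OPT}$, and $F_2$ is found in $O(n^3t)$ operations.

*Proof.* Feasibility follows from Lemma 2. Take $\mathcal C$, $Z$ and $k$ as in (2), and let $f$ be the circulation found by $\mathrm{Circ}(Z)$. Sending a unit around each cycle of $\mathcal C$ gives a covering circulation whose modified cost is the left side of (2). The modified cost of $f$ is no larger. Since $f\ge1$ on its support and $k\ge1$,

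$$c(\mathrm{Circ}(Z))\le c(Z)+\sum_{e\notin Z}c(e)f(e)\le c(Z)+k\bigl(\mathrm{OPT}-c(Z)\bigr)\le k\,\mathrm{OPT}.$$

Choosing $\mathcal C$ and $Z$ to attain $\tilde k_1$ or $\tilde k_2$ gives the two ratios.

Building $G$ takes $O(n^2)$ operations, and each call takes $O(n^3)$ by Lemma 3. After subdividing edges to remove loops and parallel edges, Johnson's algorithm [15] lists the cycles in $O(n^2t)$ operations. ∎

**Remark 3.** The time bound in (ii) is at most the $O(n^2t^2)$ of [1] when $t\ge n$, and it is $O(n^4)$ otherwise.

The ratio in (i) is tight for this algorithm. Apply the reduction of Theorem 1 to $N\ge2$ singletons of weight one and their union, of weight $1+\varepsilon$ with $0<\varepsilon<1$. Then $\mathrm{OPT}=1+\varepsilon$. Each element needs its own cycle through the root, so $\tilde k_1=N$. The cheapest circulation buys all the singletons and pays $N$.

### B. The greedy algorithm

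Theorem 2 improves the guarantee of [1] by changing the algorithm. For completeness, we show that (2) also gives the original guarantee for the original algorithm.

Let $H$ be the union of the cycles chosen so far. Call a node *new* if $H$ does not visit it, and consider only cycles that contain a new node. The *greedy rule* adds a cycle $\gamma$ minimizing

$$\frac{c(\gamma\setminus H)}{\text{number of new nodes on }\gamma},$$

and repeats until no node is new. Tie-breaking is left open in [1]; we use a fixed order of the cycles.

Let $\Phi(H)$ be the cost of the final edge set when this rule starts from $H$. Algorithm 4 of [1] starts from $H=\emptyset$ and repeatedly adds a cycle minimizing the potential $\Phi(H\cup\gamma)-c(H)$.

**Theorem 3.** On a feasible instance satisfying Assumption 1, and with the conventions above, Algorithm 4 of [1] returns a solution of cost at most $\tilde k_2(1+\ln\ell)\,\mathrm{OPT}$.

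*Proof.* Choose $\mathcal C$ and $Z$ attaining $\tilde k_2$, and let $W$ be the right side of (2). Run the greedy rule from $Z$. When $s$ nodes are new, the cycles of $\mathcal C$ visit all of them and have total remaining cost at most $W$. The chosen ratio is therefore at most $W/s$. Charge this ratio to each new node on the chosen cycle. The $j$th last node to be visited pays at most $W/j$, so

$$\Phi(Z)\le c(Z)+W(1+\ln\ell)\le\tilde k_2(1+\ln\ell)\,\mathrm{OPT}.$$

After its first step, the algorithm holds a set $H$ with $\Phi(H)\le\Phi(Z)$. No later step increases $\Phi(H)$, because the greedy rule's own next cycle is a candidate and leaves $\Phi$ unchanged. At termination every node is visited and $\Phi(H)=c(H)$. ∎

## VII. Conclusion

Feedback selection with dedicated inputs and outputs contains directed Steiner tree even when the states are decoupled, and this gives its hardness (Theorem 1). When the state digraph is spanned by disjoint cycles, charging each use of a link separately turns the problem into a circulation problem. This yields ratio $\tilde k_1$ in cubic time and ratio $\tilde k_2$ after listing all cycles, with no logarithmic factor (Theorem 2). We have not treated the algorithms for special topologies in [1, Section VII], or determined whether ratio $\tilde k_2$ is attainable in polynomial time.
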